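# Warm Starts Average over Horizons: Sharp Guarantees for Replanning with H-step Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract.** An H-step lookahead policy plans with a model for $H$ steps and uses a learned value function after that. The LOOP analysis of Sikchi, Zhou and Held charges $2\gamma^H\epsilon_v/(1-\gamma^H)$ for a value error $\epsilon_v$, but its proof assumes that each plan is executed in full. An agent that replans at every step can lose about $H$ times more. LOOP's planner, Actor Regularized Control (ARC), does replan, and it reuses the shifted previous plan as a prior to save computation. We ask whether this warm start changes the guarantee, and show for exact KL updates that it does. A warm-started planner implicitly optimizes an average of the lookahead objectives of all horizons up to $H$. This reduces the worst-case price of replanning from $\sum_{k<H}\gamma^k\approx H$ to exactly $\sum_{k=1}^H\frac{1-\gamma}{1-\gamma^k}\approx\ln H$. We then show that an inverse temperature growing linearly along the horizon reduces the price to a constant, at most $4$ as $\gamma\to1$. The upper bounds hold for stochastic dynamics, inexact models and every temperature, with the same model-error term as LOOP.

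## 1 Introduction

Planning with a learned model and a terminal value function is a common way to improve an imperfect critic at decision time. LOOP [1] supports this design with a bound in which value error is amplified by roughly $1/(H(1-\gamma))$. For a greedy policy the amplification is $1/(1-\gamma)$. When $H$ is small and $\gamma$ is close to one, the factor $1/H$ accounts for nearly all of the guaranteed benefit of lookahead.

That factor comes from commitment. As stated in [1, Appendix A.1], the proof treats an agent that follows each plan for $H$ steps. The deployed agent executes one action and plans again. For an agent that solves each planning problem from scratch, the classical bound [2] is tight and has no factor $1/H$.

The deployed agent does not start from scratch, however. ARC takes a KL-regularized step from a prior that contains the previous solution, shifted by one step. This is introduced in [1] to amortize the optimization. We ask: *how much of the benefit of commitment does the warm start recover?*

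We make three contributions. **First**, we identify what warm-started ARC optimizes when its updates are exact. After $H$ updates it follows a stationary policy, which maximizes a weighted sum of the $1$-step, $2$-step, …, $H$-step objectives. This effect persists as the temperature tends to zero. **Second**, we determine the exact worst-case effect of value error on this policy, for every horizon, discount and mixture coefficient. A pure warm start recovers the benefit of commitment up to a harmonic number. **Third**, we remove the harmonic number by changing only the temperatures. The schedule needs no knowledge of the model error or the value error, and its bound is within a constant factor of the best possible for any schedule.

| Planner | Worst-case loss from value error, in units of $\frac{2\gamma^H\epsilon_v}{1-\gamma^H}$, as $\gamma\to1$ |
|---|---|
| Execute each plan in full [1] | at most $1$ |
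| Replan from scratch [2] | exactly $H$ |
| Replan with a warm start (Theorems 1, 2) | exactly $1+\frac12+\dots+\frac1H$ |
| Replan with an annealed warm start (Theorems 2, 3) | between $1$ and $4$ |

## 2 Related Work

**Lookahead and commitment.** The value-error term of [1] also appears in POLO [3]. Scherrer and Lesner [4] obtain the same improvement from $1-\gamma$ to $1-\gamma^H$ with periodic non-stationary policies. In economic model predictive control, Schwenkel et al. [5] deliberately discount stage costs linearly, which amounts to averaging over horizons, and prove asymptotic guarantees for periodic operation. We show that a warm start produces such an objective without being designed to.

**Warm starts.** Wagener et al. [6] interpret sampling-based control as mirror descent combined with a shift operator. Yan [7] observes that the warm start of path integral control affects the input even with infinitely many samples, and designs it to stabilize linear-quadratic systems. Xue et al. [8] use a larger sampling variance at later stages of the plan. To our knowledge, no earlier work shows that a warm start reduces the worst-case effect of terminal value error.

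**Regularized value iteration.** It is known that KL regularization averages successive value estimates [9, 10], and our proof of Lemma 2 uses the same unrolling argument. The error-free bound of Vieillard et al. [10] is of order $R_{\max}/((1-\gamma)^2H)$ after $H$ iterations. It is vacuous for planning horizons $H\le1/(1-\gamma)$.

**Anchored iterations.** At constant temperature, the planner turns out to perform a Halpern iteration with changing operators. Tight residual bounds for Halpern iteration in normed spaces, including a harmonic number for uniform weights, are due to Bravo, Champion and Cominetti [11]. Contreras and Cominetti [12] find the optimal weights, with rate about $4/H$, and Bravo, Cominetti and Lee [13] treat contractions. Our upper bound in Theorem 1 adapts their recursion to one-sided errors and varying temperatures. Their extremal examples concern residuals of general Lipschitz maps, whereas Theorem 2 concerns policy loss in a deterministic MDP.

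Explicit anchoring also gives $O(1/H)$ residuals for Bellman operators [14, 15]. Theorem 3 reaches this rate by a different iteration, which is not of Halpern type and needs a new estimate (Lemma 6). Linearly decaying step sizes remove an analogous logarithm for the last iterate of subgradient methods [16, 17].

## 3 Preliminaries

We consider a finite MDP with transition kernel $M$, rewards in $[0,R_{\max}]$ and discount $\gamma\in(0,1)$. Let $V_{\max}=R_{\max}/(1-\gamma)$. We write $V^\pi$ for the value of a policy and $V^*$ for the optimal value. Inequalities between functions hold at every state. Put
$$[k]_x=1+x+\dots+x^{k-1},\qquad [0]_x=0,\qquad 0^0=1.$$

**Lookahead:** The planner knows the rewards and has three further inputs:

- a model $\hat M$ with $\max_{s,a}D_{TV}(M(\cdot|s,a),\hat M(\cdot|s,a))\le\epsilon_m$;
- a terminal value $\hat V$ with values in $[0,V_{\max}]$;
- an actor $\pi_\theta$ that gives every action positive probability.

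These stay fixed during deployment. The $h$-step objective is
$$R_{h,\hat V}=\sum_{t=0}^{h-1}\gamma^tr(s_t,a_t)+\gamma^h\hat V(s_h).$$
Suppose $\|\hat V-V^*\|_\infty\le\epsilon_v$ and the optimal $H$-step policy of the model is repeatedly executed in full. Then [1, Theorem 1] bounds the loss by
$$\frac{2C+2\gamma^H\epsilon_v}{1-\gamma^H},\qquad C=R_{\max}\sum_{t=0}^{H-1}\gamma^tt\epsilon_m+\gamma^HH\epsilon_mV_{\max}=\gamma[H]_\gamma\,\epsilon_mV_{\max}.\tag{1}$$

**Warm-started ARC:** A *plan* is a tuple $q=(q_0,\dots,q_{H-1})$ of decision rules $q_t(\cdot|s)$ with full support. As in the proof of (1), a plan may react to the state. Given the previous plan $q^-$, the planner forms the shifted plan $p=(q^-_1,\dots,q^-_{H-1},\pi_\theta)$ and maximizes
$$\mathbb E_{\hat M,q}\Big[R_{H,\hat V}-\sum_{t=0}^{H-1}\eta_t\Big((1-\beta)\,\mathrm{KL}(q_t\|p_t)(s_t)+\beta\,\mathrm{KL}(q_t\|\pi_\theta)(s_t)\Big)\Big].\tag{2}$$
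Here $\eta_t>0$ are temperatures and $\beta\in[0,1]$ is the mixture coefficient. Backward induction determines every rule uniquely at every state. The agent draws one action from $q_0$ and repeats. We call $\beta=0$ a *pure warm start* and $\beta=1$ a *cold start*.

For a deterministic model and $\eta_t\equiv\eta$, the law of the planned action sequence is proportional to $p_{prior}\,e^{R_{H,\hat V}/\eta}$, with $p_{prior}\propto\pi_\theta^\beta p^{1-\beta}$. This is the closed-form ARC update of [1], before its approximation by samples and a diagonal Gaussian. We mix the actor and the old plan geometrically, and discuss this choice in Section 4.

## 4 H-step Lookahead with a Warm Start

The baseline is the standard guarantee for replanning from scratch.

**Lemma 1** (Bertsekas [2]). *Suppose $\hat M=M$ and $\|\hat V-V^*\|_\infty\le\epsilon_v$. The policy $\pi$ that always takes the first action of an optimal $H$-step policy satisfies*
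$$V^*-V^\pi\le\frac{2\gamma^H\epsilon_v}{1-\gamma}=[H]_\gamma\cdot\frac{2\gamma^H\epsilon_v}{1-\gamma^H}.$$

With a warm start, an action passes through $H$ planning problems before it is executed. Each problem evaluates $\hat V$ at a different time, and the prior retains all of these evaluations.

**Lemma 2** (Horizon averaging). *For any temperatures and any $\beta$, the $H$-th update and all later updates return the same plan, which does not depend on the initial plan. If $\eta_t\equiv\eta$, this plan maximizes*
$$\mathbb E_{\hat M,q}\Big[\sum_{h=1}^H\xi^{H-h}R_{h,\hat V}-\eta\sum_{t=0}^{H-1}\mathrm{KL}(q_t\|\pi_\theta)(s_t)\Big],\qquad\xi=(1-\beta)\gamma.\tag{3}$$

Let $\pi_{\rm ws}$ be the first rule of this plan. Our bounds concern this stationary policy and hold from every state. They therefore apply to the agent from its $H$-th action onward, or from the outset if it performs $H-1$ extra updates before acting.

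**Theorem 1** (Warm-started lookahead). *Let $\nu$ be any stationary policy. Suppose $\|\hat V-V^\nu\|_\infty\le\epsilon_v$, and let $D=\max_s\mathrm{KL}(\nu\|\pi_\theta)(s)$. If $\eta_t\equiv\eta$ and $\beta=0$, then*
$$V^\nu-V^{\pi_{\rm ws}}\le\frac{2C+\Lambda_H\,(2\gamma^H\epsilon_v+\eta D)}{1-\gamma^H},\qquad\Lambda_H=\sum_{k=1}^H\frac{1-\gamma}{1-\gamma^k}.\tag{4}$$
*For general $\beta\in[0,1]$, the bound is $\frac{2C}{1-\gamma^H}+B_\beta(\epsilon_v,\eta D)$, where*
$$B_\beta(\epsilon_v,x)=\frac1{[H]_\xi}\sum_{k=1}^H\Big(2\gamma^H(1-\beta)^{k-1}\epsilon_v+x\Big)\Big(1+\frac{\gamma}{1-\gamma}\,\frac{\xi^{k-1}}{[k]_\xi}\Big).\tag{5}$$

**Theorem 2** (Tightness). *Fix $H$, $\gamma$, $\beta$ and $\epsilon_v>0$. In each case below there is a deterministic MDP with an exact model and $\|\hat V-V^*\|_\infty=\epsilon_v$ such that, for every actor and all sufficiently small $\eta$, the loss $V^*-V^{\pi_{\rm ws}}$ exceeds $b$ at some state.*

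*(a) The temperature is $\eta_t\equiv\eta$, and $b<B_\beta(\epsilon_v,0)$. The MDP has $H+2$ states and three actions.*

*(b) The temperatures are $\eta_t=\eta\bar\eta_t$ for any fixed positive schedule $\bar\eta$, and $b<2\gamma^H\epsilon_v/(1-\gamma^H)$.*

*Proof.* Lemma 2 is proved in Appendix A.1, Theorem 1 in Appendices A.2 and A.3, and Theorem 2 in Appendix A.4. ∎

**Warm start vs cold start:** Since $1/k\le1/[k]_\gamma\le1/k+1-\gamma$, we have
$$\ln H\le\Lambda_H\le1+\ln H+(1-\gamma)H.$$
Theorem 2(a) with $\beta=1$ recovers the tightness of Lemma 1. For $H\le1/(1-\gamma)$, a cold start therefore pays a factor of order $H$, and a pure warm start pays $\ln H+O(1)$. The comparison reverses for very long horizons, since $\Lambda_H>[H]_\gamma$ once $H\ge(1-\gamma)^{-2}$. Section 5.2 handles all horizons together.

**Planner vs actor:** Taking $\nu=\pi^*$ gives the setting of (1). We may also take $\nu=\pi_\theta$, which suits a critic that evaluates the actor. Then $D=0$, and (4) bounds how far planning can fall below the actor at *every* temperature. This requires no closeness of $\hat V$ to $V^*$.

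**Effect of the mixture coefficient:** Let $\rho=1-\beta$ and $n=\min\{H,1/\beta\}$. As $\gamma\to1$,
$$\frac{(1-\gamma)B_\beta(\epsilon_v,0)}{2\epsilon_v}\longrightarrow\frac1{[H]_\rho}\sum_{k=1}^H\frac{\rho^{2(k-1)}}{[k]_\rho}=\Theta\Big(\frac{1+\ln n}{n}\Big).$$
To see the order, note that $[k]_\rho=\Theta(\min\{k,1/\beta\})$. The terms with $k\le n$ are $\Theta(1/k)$, and the others sum to $O(1)$. Thus the benefit saturates at a horizon of about $1/\beta$.

The form of the mixture matters. The text of [1] writes the prior as a mixture of distributions, while its pseudocode takes a convex combination of actions. Our geometric mixture is modeled on the latter: for Gaussians with equal covariance it takes a convex combination of the means. An arithmetic mixture with fixed $\beta>0$ satisfies $p_{prior}\ge\beta\pi_\theta$. With a deterministic model, its update concentrates on the maximizers of $R_{H,\hat V}$ as $\eta\to0$, so it loses the benefit in that limit.

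## 5 Annealing along the Horizon

### 5.1 Removing the logarithm

By Theorem 2(a), the logarithm belongs to the planner and cannot be removed by a better analysis. It can be removed by holding imminent actions close to the previous plan while letting distant actions change more freely. We use the schedule
$$\eta_t=\eta\,\frac{H}{t+1}\,\gamma^{\,t+1-H},\qquad t=0,\dots,H-1.\tag{6}$$
The last stage keeps temperature $\eta$. Apart from discounting, the inverse temperature grows linearly with $t$.

**Theorem 3** (Annealed warm start). *Let $\nu$, $\epsilon_v$ and $D$ be as in Theorem 1. With $\beta=0$ and schedule (6),*
$$V^\nu-V^{\pi_{\rm ws}}\le\frac{2C}{1-\gamma^H}+\gamma^{1-H}\Big(1+\frac{4\gamma}{(1-\gamma)(H+1)}\Big)(2\gamma^H\epsilon_v+\eta D).\tag{7}$$
*In particular, (4) holds with $\Lambda_H$ replaced by $\gamma^{1-H}(5-\gamma^H)$, which tends to $4$ as $\gamma\to1$.*

*Proof.* See Appendix A.5. ∎

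An agent can thus replan at every step and still obtain the commitment bound (1), up to a constant and a term that vanishes with the temperature. Theorem 2(b) shows that no schedule can bring the constant below $1$.

### 5.2 Long horizons and regularized value iteration

**Long horizons:** Let $L=\min\{H,\lfloor1/(1-\gamma)\rfloor\}$. Optimize the last $H-L$ stages without regularization. Use their optimal value as the terminal value of an $L$-step planner with $\beta=0$ and schedule (6). This parallels the combination of anchored and plain iterations in [13, 15].

**Corollary 1.** *For all $H$ and $\gamma$, this planner satisfies (4) with $\Lambda_H$ replaced by $5e$ and $D$ replaced by $\bar D=\max_{s,a}\ln(1/\pi_\theta(a|s))$.*

**Regularized value iteration:** With an exact model and $\beta=0$, the policy $\pi_{\rm ws}$ is the $H$-th policy of mirror descent value iteration [9, 10] started from $(\pi_\theta,\hat V)$. The iteration is recursion (9) below, with step sizes $c_k$. Our analysis gives bounds for it that scale with the initial error.

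**Corollary 2.** *Let $\|\hat V-V^*\|_\infty\le\epsilon_v$ and $D=\max_s\mathrm{KL}(\pi^*\|\pi_\theta)(s)$. The $H$-th policy of mirror descent value iteration loses at most*
$$K\,\frac{2\gamma\epsilon_v+\lambda D}{(1-\gamma)H}.$$
*Here $K=2+\ln H$ for constant steps $c_k=1/\lambda$, and $K=4+(1-\gamma)H$ for steps $c_k=(H+1-k)/(H\lambda)$.*

For constant steps and a uniform initial policy, the error-free action-value bound of [10, Theorem 1] is $4(R_{\max}+\lambda\ln|\mathcal A|)/((1-\gamma)^2H)$. Both corollaries are proved in Appendix A.6.

## 6 A Worked Example

The case $H=2$, $\gamma\to1$, $2\epsilon_v=1$ shows the mechanism. At the current state the agent has three options:

- *Exit* is free and optimal, but the critic wrongly charges $1$ for it.
- *Advance* costs $d$, and any action after it adds $1$ to the predicted cost.
- *Wait* costs $\Delta$ and leaves the state unchanged.

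| Plan | 1-step cost | 2-step cost | Sum |
|---|---|---|---|
| exit | $1$ | $1$ | $2$ |
| advance | $d$ | $d+1$ | $2d+1$ |
| wait, then advance | $\Delta$ | $\Delta+d$ | $2\Delta+d$ |

At low temperature, a cold-started planner minimizes the 2-step cost. If $d=0$ and $\Delta<1$, it waits forever while always intending to advance next. A warm-started planner minimizes the sum. The third plan now wins only if $\Delta<\min\{1-d/2,(1+d)/2\}$. The worst case is $d=1/2$, and it gives a loss per step approaching $3/4=\frac12(1+\frac12)$, in agreement with (4).

## 7 Conclusion

A warm start changes the objective of a KL-regularized planner. For horizons up to $1/(1-\gamma)$, it recovers all but a logarithmic factor of the protection against value error that commitment provides, and a linear schedule recovers the rest up to a constant. These are worst-case results for exact updates that retain the whole plan distribution. We have not analyzed finite samples or the diagonal Gaussian approximation. How much of the effect survives them remains open.

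## Appendix A: Theory

For a function $f$ on states, $\max f$ is its largest value and $\mathrm{sp}(f)=\max f-\min f$. Write $Q[V]=r+\gamma\hat MV$. For $\tau\ge0$ define
$$\mathcal T_\tau V(s)=\max_u\Big\{\sum_au(a)\,Q[V](s,a)-\tau\,\mathrm{KL}\big(u\,\|\,\pi_\theta(\cdot|s)\big)\Big\},$$
where $u$ ranges over distributions on actions. For $\tau>0$ the maximizer is $\pi_\theta\exp((Q[V]-\mathcal T_\tau V)/\tau)$. The operator is monotone in $V$, is nonincreasing in $\tau$, and satisfies $\mathcal T_\tau(V+x)=\mathcal T_\tau V+\gamma x$ for constants $x$. Hence
$$\mathcal T_\tau V-\mathcal T_{\tau'}V'\le\gamma\max(V-V')\qquad\text{whenever }\tau\ge\tau'.\tag{8}$$

### A.1 The steady plan

*Proof of Lemma 2.* In backward induction for (2), the new rule $q_t$ depends only on $p_t,\dots,p_{H-1}$. These are the actor and the old rules at stages after $t$. So the last rule is fixed from the first update on. By induction, the last $k$ rules are fixed from the $k$-th update on, independently of the initial plan.

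Let $\pi_k$ be the steady rule with $k$ steps to go, so that $\pi_H=\pi_{\rm ws}$. Set $\pi_0=\pi_\theta$, $V_0=\hat V$, $\rho=1-\beta$ and $c_k=\gamma^{H-k}/\eta_{H-k}$. Let $\gamma^{H-k}V_k$ be the optimal objective-to-go in (2). The shifted rule at this stage is $\pi_{k-1}$, so the Gibbs variational formula gives
$$\pi_k=\pi_\theta^{\beta}\,\pi_{k-1}^{\rho}\exp\big(c_k(Q[V_{k-1}]-V_k)\big),\tag{9}$$
where $V_k$ is determined by normalization. Define $Z_0=V_0$ and, for $k\ge1$,
$$\frac1{\tau_k}=\sum_{j=1}^k\rho^{k-j}c_j,\qquad X_k=\tau_k\sum_{j=1}^k\rho^{k-j}c_jV_{j-1},\qquad Z_k=\tau_k\sum_{j=1}^k\rho^{k-j}c_jV_j.\tag{10}$$
Since $Q$ is affine, unrolling (9) gives $\ln(\pi_k/\pi_\theta)=(Q[X_k]-Z_k)/\tau_k$. Because $\pi_k$ sums to one,
$$Z_k=\mathcal T_{\tau_k}X_k,\quad\text{and }\pi_k\text{ attains this maximum.}\tag{11}$$

Now let $\eta_t\equiv\eta$ and abbreviate $[k]=[k]_\xi$. Then $\rho^{k-j}c_j=\xi^{k-j}c_k$. Thus $\tau_k=\eta\gamma^{k-H}/[k]$, which decreases in $k$, and (10) becomes
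$$X_k=\alpha_kZ_0+(1-\alpha_k)Z_{k-1},\qquad\alpha_k=\frac{\xi^{k-1}}{[k]},\qquad1-\alpha_k=\frac{[k-1]}{[k]}.\tag{12}$$
In (3), the reward at stage $t=H-k$ has weight $\gamma^{H-k}[k]$, and $\hat V(s_{t+1})$ has weight $\gamma^{H-k+1}\xi^{k-1}$. Backward induction for (3) is therefore exactly (11)–(12), with objective-to-go $\gamma^{H-k}[k]Z_k$. ∎

### A.2 From a residual to policy loss

Let $\delta=\gamma\epsilon_mV_{\max}$. Whenever $\mathrm{sp}(f)\le V_{\max}$, we have $\gamma|(M-\hat M)f|\le\delta$.

Add $\delta$ to the rewards used by the planner, and subtract $\epsilon_v$ from its terminal value. This changes (2) by a constant and leaves all plans unchanged. From now on we use (8)–(12) with $Q[V]=r+\delta+\gamma\hat MV$ and $Z_0=V_0=\hat V-\epsilon_v$. With $U=V^\nu$,
$$0\le U-Z_0\le2\epsilon_v,\qquad\mathcal T_\tau U\ge U-\tau D\ \ (\tau\ge0),\qquad\mathrm{sp}(Z_0)\le V_{\max}.\tag{13}$$
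The middle inequality follows by choosing $u=\nu(\cdot|s)$. The upper bounds below use only these properties of $U$ and $Z_0$. By (8), (11) and (13),
$$U-Z_k\le\tau_kD+\gamma\max(U-X_k).\tag{14}$$

**Lemma 3.** *If every $X_k$ is a convex combination of $Z_0,\dots,Z_{k-1}$, then*
$$U-V^{\pi_{\rm ws}}\le\max(U-Z_H)+\frac{\gamma}{1-\gamma}\max(X_H-Z_H)+\frac{2C}{1-\gamma^H}.$$

*Proof.* The value $\mathcal T_\tau X(s)$ lies between the smallest and largest entries of $Q[X](s,\cdot)$. So $\mathrm{sp}(\mathcal T_\tau X)\le R_{\max}+\gamma\,\mathrm{sp}(X)$, and by induction $\mathrm{sp}(X_H)\le V_{\max}$.

Write $\pi=\pi_{\rm ws}$. Dropping the KL term in (11) and replacing $\hat M$ by $M$ gives $Z_H\le r^\pi+2\delta+\gamma M^\pi X_H$. Subtract $V^\pi=r^\pi+\gamma M^\pi V^\pi$ to obtain
$$\max(Z_H-V^\pi)\le2\delta+\gamma\max(X_H-Z_H)+\gamma\max(Z_H-V^\pi).$$
Rearrange and add $U-Z_H$. Finally, $2\delta/(1-\gamma)=2C/(1-\gamma^H)$ by (1). ∎

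### A.3 Constant temperature

**Lemma 4.** *Suppose (11) and (12) hold for some $\xi\in[0,1]$, with $\tau_k$ nonincreasing. Put $b_k=\gamma^{H-k}\big(2\gamma\epsilon_v\xi^{k-1}+[k]\tau_kD\big)$. Then*
$$U-V^{\pi_{\rm ws}}\le\frac{2C}{1-\gamma^H}+\frac1{[H]}\sum_{k=1}^Hb_k\Big(1+\frac{\gamma\alpha_k}{1-\gamma}\Big).$$

*Proof.* Multiply (14) by $[k]$ and use (12):
$$[k]\max(U-Z_k)\le\gamma^{k-H}b_k+\gamma[k-1]\max(U-Z_{k-1}).$$
Since $Z_0\le U$, induction gives
$$[k]\max(Z_0-Z_k)\le[k]\max(U-Z_k)\le\gamma^{k-H}\sum_{j\le k}b_j.\tag{15}$$
Next we claim that
$$[k-1]\max(Z_{k-1}-Z_k)\le\gamma^{k-H}\sum_{j<k}(\alpha_j-\alpha_k)b_j.\tag{16}$$
Both sides vanish for $k=1$. For $k\ge2$, (8) gives $Z_{k-1}-Z_k\le\gamma\max(X_{k-1}-X_k)$, and
$$X_{k-1}-X_k=(\alpha_{k-1}-\alpha_k)(Z_0-Z_{k-1})+\frac{[k-2]}{[k-1]}(Z_{k-2}-Z_{k-1}).$$
We have $\alpha_{k-1}\ge\alpha_k$. By (15) and the induction hypothesis, the left side of (16) is therefore at most
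$$\gamma^{k-H}\sum_{j<k}\big((\alpha_{k-1}-\alpha_k)+(\alpha_j-\alpha_{k-1})\big)b_j,$$
which proves the claim.

Finally, $X_H-Z_H=\alpha_H(Z_0-Z_H)+\frac{[H-1]}{[H]}(Z_{H-1}-Z_H)$. Hence (15) and (16) give
$$[H]\max(X_H-Z_H)\le\sum_{j\le H}\alpha_jb_j.$$
Insert this and (15) into Lemma 3. ∎

*Proof of Theorem 1.* At constant temperature, $b_k=2\gamma^H(1-\beta)^{k-1}\epsilon_v+\eta D$, so Lemma 4 gives (5). If $\beta=0$, then $\xi=\gamma$ and $1+\gamma\alpha_k/(1-\gamma)=1/(1-\gamma^k)$. This gives (4). ∎

### A.4 Matching examples

*Proof of Theorem 2(a).* Choose $\Delta>0$ with $b<\Delta/(1-\gamma)<B_\beta(\epsilon_v,0)$. The states are $y_0,\dots,y_H$ and $\bot$. The actions are:

- *exit*, at every state, which has reward $0$ and leads to $\bot$;
- *advance*, at $y_k$ for $k\ge1$, which has reward $-2\gamma\epsilon_v\alpha_k$ and leads to $y_{k-1}$;
- *wait*, at $y_H$ only, which has reward $-\Delta$ and stays at $y_H$.

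An action not specified at a state is a copy of exit. Thus $V^*=0$. Set $\hat V(y_k)=\epsilon_v$ and $\hat V(\bot)=-\epsilon_v$, so that $Z_0(y_k)=0$ and $Z_0(\bot)=-2\epsilon_v$. To meet the range conventions of Section 3, add a large constant $x$ to the rewards and $x/(1-\gamma)$ to $\hat V$, and choose $R_{\max}$ accordingly. This changes neither plans nor losses.

Since $\|\mathcal T_\tau V-\mathcal T_0V\|_\infty\le\tau\bar D$, the functions $X_k,Z_k$ converge as $\eta\to0$ to the solution of (12) with $Z_k=\mathcal T_0X_k$. We compute with this limit. Put
$$b_k=2\gamma^H(1-\beta)^{k-1}\epsilon_v,\qquad g_k=\frac{\gamma^{k-H}}{[k]}\sum_{j\le k}b_j.$$
Then $g_k=2\gamma\epsilon_v\alpha_k+\gamma(1-\alpha_k)g_{k-1}$, where the last term is absent for $k=1$.

*Exit.* By induction, $Z_k(\bot)=-g_k$, and $Q[X_k](s,\text{exit})=-g_k$ at every state $s$.

*Advance.* We have
$$Q[X_k](y_k,\text{advance})=-2\gamma\epsilon_v\alpha_k+\gamma(1-\alpha_k)Z_{k-1}(y_{k-1}).$$
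Induction on $k$ shows that this equals $-g_k$ for $1\le k\le H$, and that $Z_k(y_k)=-g_k$ for $1\le k<H$. So at $y_H$, exit and advance both have value $-g_H$ under $Q[X_H]$.

*Wait.* We have $X_1(y_1)=0$. For $k\ge2$, bounding $Z_{k-1}(y_k)$ below by the value of advancing gives
$$X_k(y_k)=(1-\alpha_k)Z_{k-1}(y_k)\ge(1-\alpha_k)\big(-2\gamma\epsilon_v\alpha_k+\gamma X_{k-1}(y_{k-1})\big).$$
Multiplying by $[k]$,
$$[k]X_k(y_k)\ge-\gamma^{k-H}(1-\alpha_k)b_k+\gamma[k-1]X_{k-1}(y_{k-1}).$$
Hence $[H]X_H(y_H)\ge-\sum_k(1-\alpha_k)b_k$, and
$$Q[X_H](y_H,\text{wait})+g_H\ge-\Delta+\frac1{[H]}\sum_{k=1}^Hb_k(1-\gamma+\gamma\alpha_k)=-\Delta+(1-\gamma)B_\beta(\epsilon_v,0)>0.$$

Wait is therefore the unique best action in the limit. By (11), $\pi_{\rm ws}(\text{wait}|y_H)\to1$ as $\eta\to0$, and the loss at $y_H$ tends to $\Delta/(1-\gamma)>b$. ∎

*Proof of Theorem 2(b).* Keep only the states $y=y_H$ and $\bot$ and the actions wait and exit. Choose $\Delta>0$ with $b<\Delta/(1-\gamma)<2\gamma^H\epsilon_v/(1-\gamma^H)$. Then $\Delta[k]_\gamma<2\gamma^k\epsilon_v$ for all $k\le H$.

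In (9), $V_k(\bot)=-2\gamma^k\epsilon_v$. We show by induction that $V_k(y)\to-\Delta[k]_\gamma$ and $\pi_k(\text{wait}|y)\to1$ as $\eta\to0$. At step $k$, the values of wait and exit under $Q[V_{k-1}]$ tend to $-\Delta[k]_\gamma$ and $-2\gamma^k\epsilon_v$, so wait is strictly better. Its prior weight in (9) stays bounded away from zero, and $c_k\to\infty$. Both limits follow, and the loss at $y$ tends to $\Delta/(1-\gamma)$. ∎

### A.5 Annealed temperatures

Let $\beta=0$. Put $S_k=c_1+\dots+c_k$, $S_0=0$, and $\kappa_j=c_{j+1}/c_j$ for $j<H$. By (10),
$$\tau_k=1/S_k,\qquad S_kZ_k=\sum_{j\le k}c_jV_j,\qquad S_kX_k=c_1Z_0+\sum_{j=1}^{k-1}\kappa_jc_jV_j.$$
Lemmas 5 and 6 hold for every *log-concave* schedule, meaning that $\kappa_1\ge\dots\ge\kappa_{H-1}$. Set $g=2\gamma\epsilon_v+D/c_1$.

**Lemma 5.** *Every $X_k$ is a convex combination of $Z_0,\dots,Z_{k-1}$, and $Z_0-Z_k\le U-Z_k\le g$ for $k\ge1$.*

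*Proof.* We have $X_1=Z_0$. For $k\ge2$, summation by parts gives
$$S_kX_k=c_1Z_0+\sum_{j=1}^{k-2}(\kappa_j-\kappa_{j+1})S_jZ_j+\kappa_{k-1}S_{k-1}Z_{k-1}.\tag{17}$$
The coefficients are nonnegative. They sum to $S_k$, as one sees by setting every $V_j$ to $1$ in this algebraic identity. By (14) and induction,
$$U-Z_k\le\frac D{S_k}+\frac{c_1}{S_k}2\gamma\epsilon_v+\Big(1-\frac{c_1}{S_k}\Big)g=g.\qquad∎$$

The next lemma is the main step. It bounds the difference between any two iterates in terms of the cumulative step sizes alone. Let $\phi(z)=\ln(1+z)/z$, with $\phi(0)=1$. Note that $0<\phi\le1$ on $[0,\infty)$.

**Lemma 6.** *For $0\le k<n\le H$,*
$$Z_k-Z_n\le g\,\phi\Big(\frac{S_k}{S_n-S_k}\Big).$$

*Proof.* We use strong induction on $k$, for all $n$ at once. Lemma 5 gives the case $k=0$. For $k\ge1$ set
$$z=\frac{S_k}{S_n-S_k},\qquad Y=\frac1{S_n-S_k}\sum_{j=k}^{n-1}\kappa_jc_jV_j.$$
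Then $X_k-X_n=(X_k-Y)/(1+z)$. By (8) it suffices to prove
$$X_k-Y\le g\,(1+1/z)\ln(1+z).\tag{18}$$

*Step 1: decompose $Y$.* Put $d_m=\kappa_m-\kappa_{m+1}$ for $k\le m<n-1$, and $d_{n-1}=\kappa_{n-1}$. These numbers are nonnegative, and $\sum_{m=j}^{n-1}d_m=\kappa_j$. For $k\le m\le n-1$ define
$$w_m=\frac{d_m(S_m-S_{k-1})}{S_n-S_k},\qquad z_m=\frac{S_{k-1}}{S_m-S_{k-1}},\qquad\text{and let}\quad p=\frac{\kappa_kS_{k-1}}{S_k}.$$
We have
$$\sum_{j=k}^mc_jV_j=S_mZ_m-S_{k-1}Z_{k-1}=(S_m-S_{k-1})\big(Z_m-z_m(Z_{k-1}-Z_m)\big).$$
Exchanging the order of summation gives
$$Y=\sum_mw_m\big(Z_m-z_m(Z_{k-1}-Z_m)\big),\qquad\sum_mw_m=1,\qquad\sum_mw_mz_m=pz.\tag{19}$$

*Step 2: apply the induction hypothesis.* For $m\ge k$ it gives $Z_{k-1}-Z_m\le g\phi(z_m)$, and $Z_j-Z_m\le g$ for every $j<k$. The weight of $Z_{k-1}$ in $X_k$ is at least $p$. For $k\ge2$ this follows from (17) and $\kappa_{k-1}\ge\kappa_k$, and for $k=1$ we have $p=0$. In particular $p\in[0,1]$, and
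$$X_k-Z_m\le g\big(1-p+p\,\phi(z_m)\big).$$
Together with (19), this yields
$$X_k-Y\le g\sum_mw_mf(z_m),\qquad f(x)=1-p+(p+x)\phi(x).$$

*Step 3: use concavity.* We can write
$$(p+x)\phi(x)=\int_0^1\frac{p+x}{1+tx}\,dt.$$
The derivative of the integrand in $x$ is $(1-pt)/(1+tx)^2$, which is nonincreasing in $x\ge0$. So $f$ is concave. Jensen's inequality and (19) give
$$X_k-Y\le g\,f(pz)=g\big(1-p+(1+1/z)\ln(1+pz)\big).$$
Finally,
$$\ln\frac{1+z}{1+pz}\ge1-\frac{1+pz}{1+z}=\frac{(1-p)z}{1+z},$$
which turns the preceding bound into (18). ∎

*Proof of Theorem 3.* Schedule (6) gives $c_k=c\,(H+1-k)$ with $c=\gamma^{H-1}/(H\eta)$. This sequence is log-concave, and
$$g=\gamma^{1-H}(2\gamma^H\epsilon_v+\eta D).$$
Set $\kappa_H=0$. For $j=H-i$ with $1\le i\le H-1$,
$$\kappa_j-\kappa_{j+1}=\frac1{i(i+1)},\qquad S_H-S_j=\frac{c\,i(i+1)}2,\qquad S_H=\frac{c\,H(H+1)}2.$$
Lemma 6 gives $S_j(Z_j-Z_H)\le g\,(S_H-S_j)\ln\frac{S_H}{S_H-S_j}$. By (17) and Lemma 5,
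$$
\begin{aligned}
S_H(X_H-Z_H)&=c_1(Z_0-Z_H)+\sum_{j=1}^{H-1}(\kappa_j-\kappa_{j+1})S_j(Z_j-Z_H)\\
&\le cg\Big(H+\frac12\sum_{i=1}^{H-1}\ln\frac{H(H+1)}{i(i+1)}\Big)\le cg\Big(H+\ln\frac{H^H}{H!}\Big)\le2cgH.
\end{aligned}
$$
Here we used $(H+1)/(i+1)\le H/i$ and $H^H/H!\le e^H$. Thus
$$X_H-Z_H\le\frac{4g}{H+1}.$$
Lemmas 3 and 5 now give (7). The last assertion of the theorem follows from $(1-\gamma^H)/(1-\gamma)\le H$. ∎

### A.6 The corollaries

*Proof of Corollary 1.* Up to a constant, the terminal value of the $L$-step planner is $Z_0'=\mathcal T_0^{H-L}Z_0$. Put $U'=\mathcal T_0^{H-L}U$. Since $\mathcal T_0U\ge U$, monotonicity gives $\mathcal T_0U'\ge U'\ge U$. Hence
$$0\le U'-Z_0'\le2\gamma^{H-L}\epsilon_v,\qquad\mathcal T_\tau U'\ge U'-\tau\bar D,\qquad\mathrm{sp}(Z_0')\le V_{\max}.$$
These are the conditions (13), so the proof of Theorem 3 applies with horizon $L$. The model term $2\delta/(1-\gamma)$ does not depend on the horizon. The other term is
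$$\gamma^{1-L}\Big(1+\frac{4\gamma}{(1-\gamma)(L+1)}\Big)(2\gamma^H\epsilon_v+\eta\bar D).$$
From $L-1\le\gamma/(1-\gamma)$ and $\ln(1/\gamma)\le(1-\gamma)/\gamma$ we get $\gamma^{1-L}\le e$. If $L=H$, the middle factor is at most $5/(1-\gamma^H)$. If $L<H$, then $(1-\gamma)(L+1)>1$ and the middle factor is at most $5$. ∎

*Proof of Corollary 2.* For $c_k=1/\lambda$, equation (10) gives (12) with $\xi=1$ and $\tau_k=\lambda/k$. Lemma 4 applies with $\alpha_k=1/k$ and $b_k=\gamma^{H-k}(2\gamma\epsilon_v+\lambda D)$. The first claim follows from
$$\sum_{k=1}^H\gamma^{H-k}\Big(1-\gamma+\frac\gamma k\Big)\le2+\ln H.$$
The linearly decaying steps are schedule (6) with $\eta=\lambda\gamma^{H-1}$. The second claim is then (7) with $C=0$. ∎
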